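\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\arccosh}{\operatorname{arccosh}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Finite-Precision Lower Bound\\ for Learning Tanh Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Grohs and Tr\"odler (2026) that adaptive randomized algorithms cannot recover $\tanh$ networks from $m$ quantized samples at an $L^p$ rate better than $m^{-1/p}$ until $m$ is exponentially large. The main idea is to adapt the slope of the first layer to the radius of the bump that is hidden from the algorithm. This layer then acts as a squared Euclidean distance, and concavity of $\tanh$ handles the remaining layers. We keep the original hypotheses and the full range of parameters. The resulting bound is stronger: it no longer contains the factor $s^{-s/(2p)}$, where $s$ is the effective dimension, nor the factor that deteriorates for large weights.
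\end{abstract}

\section{Introduction}

Neural networks with sigmoidal activations approximate wide classes of functions efficiently \cite{Pinkus,DLM}. Whether such a network can be found from data is a separate matter. Given a class $U\subset C([0,1]^d)$, one asks how accurately an algorithm can recover every $f\in U$ from $m$ of its values, with no restriction on running time.

For classes related to ReLU networks, lower bounds were proved in \cite{GV,BGV,GLT} by hiding compactly supported bumps between the sample points. A nonzero $\tanh$ network is real-analytic and cannot have compact support. In fact, $2P+1$ generic exact samples determine the function realized by a $\tanh$ network with $P$ parameters \cite[Corollary~1.6]{GT2}. Grohs and Tr\"odler \cite{GT} showed that the obstruction returns once values of modulus at most $\e_p$ are rounded to zero, because deep networks can realize bumps whose tails lie below this threshold.

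Their proof, the only one we know of, passes through seventeen auxiliary statements. Ten concern the fixed points, exit times and basins of attraction of iterated $\tanh$. Five more separate the inside of a coarse bump from its outside, through an analysis of critical points and several polynomial estimates. Here we prove their theorem from three short lemmas and one explicit network. In condensed form, the result reads as follows.

\begin{theorem}[Simplified main result]\label{thm:simple}
Let $p,q\in[1,\infty]$, $\e_p>0$, $B\ge2d$ and $a:=B^{1-2/q}c>1$. There are $\xi=\xi(a)>1$ and $L_0=L_0(q,B,c,\e_p)$ with the following property. Let $U$ contain the $\tanh$ networks on $[0,1]^d$ of width $B$, depth $L\ge L_0$ and $\ell^q$ coefficient bound $c$. If $s\in\{1,\dots,d\}$ and $m\le\xi^{s(L-L_0)/2}$, then any algorithm with $m$ samples at precision $\e_p$ has worst-case expected $L^p$ error at least
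\[
\frac c2\sqrt{1-\frac1a}\,\Big(\frac3{20}\Big)^{s/p}(2m)^{-1/p}.
\]
\end{theorem}

The explicit version is Theorem~\ref{thm:main}, which contains the main theorem \cite[Theorem~6]{GT}. Take the example of \cite{GT}, with $p=q=\infty$, $c=2$, $d=15$, $B=45$, $L=12$, $\e_p=10^{-69}$ and $m\le10^{71}$. The error bound rises from $0.49$ to $0.99$. For finite $p$ the gain grows faster than exponentially in $s$.

Three changes account for the shorter proof and the better bound.
\begin{enumerate}
\item In \cite{GT} the first layer always uses the largest available slope, and the coarse bump is studied globally. We lower the slope until the layer is nearly quadratic on the scale of the bump. The whole separation argument then becomes the estimate $|w|^2/(1+|w|^2)\le G(w)\le|w|^2$ of Lemma~\ref{lem:G}.
\item The tail of the network need not be compared with a fixed point. It only has to be almost constant, since the output bias can subtract one of its values. It therefore suffices to map a half-line into a short interval (Lemma~\ref{lem:H}).
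\item Our bumps live on Euclidean balls, and we let them overlap. Only the ratio of the inner and outer radii enters the bound, so no factor $\sqrt s$ is lost in passing between balls and cubes.
\end{enumerate}

Several ingredients come from earlier work. The finite-precision model and the layout of the network, a coarse bump sharpened by iterating $\tanh$, are those of \cite{GT}, where discussions with S.~Lanthaler are credited for the iteration. The inequality $h(u)\ge v$ in Lemma~\ref{lem:slopes} is the jump condition of \cite[Claim~13]{GT}, which we reprove from the same elementary bound on $\tanh$. Forming bumps by adding and thresholding pairs of sigmoids goes back at least to Lapedes and Farber \cite{LF}. Emulating a square by a second difference of the activation is standard; see, e.g., \cite{OK}. Averaging over positions and signs is Bakhvalov's method \cite{Bakh}, used in this setting in \cite{BGV,GT}. Our overlapping family is a finite version of the randomly placed bump in \cite{GLT}. No result of these papers is used without proof.

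\section{Preliminaries}

The setting is that of \cite{BGV,GT}.

\subsection{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\vol$ for Lebesgue measure, and $\|\cdot\|_{\ell^q}$ for the entrywise $\ell^q$ norm of a matrix or vector. The $n$-fold iterate of a map $h$ is $h^n$. Once $s\le d$ is fixed, $x'\in\R^s$ denotes the first $s$ coordinates of $x\in\R^d$.

Let $q\in[1,\infty]$, $B\in\N$ and $c>0$ satisfy $a:=B^{1-2/q}c>1$. (This number is called $\tilde c$ in \cite{GT}.) The hypotheses of the main theorem involve the following constants:
\begin{gather*}
t:=\arccosh\sqrt a,\qquad
\rho:=\frac1{1+\sqrt{a^2-\frac{4a^2t^2}{(a+1)^2}}},\qquad
\xi:=\frac a{\cosh^2(2t\rho)},\qquad
\pi_a:=\big(\sqrt a+\sqrt{a-1}\big)^{4(1-\rho)},\\
\gamma:=B^{-1/q}c,\qquad
C:=B^{-1/q}\tanh\frac c2,\qquad
A:=\gamma-C,\qquad
\Theta:=\frac{9\tanh C}{50\cosh^2C},\qquad
\Omega:=\frac{3\tanh A}{5A}.
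\end{gather*}
Note that $\gamma\le a$, $0<C<1$, $A>0$ and $\Omega\le3/5$.

\subsection{Adaptive (randomized) algorithms}

\begin{definition}[Algorithms and optimal error]
Let $U\subset C([0,1]^d)$, $Y=L^p([0,1]^d)$ and $Q\colon\R\to\R$. A \emph{deterministic method with $n$ samples} is a map $\cA\colon U\to Y$ of the following kind. On input $f$, it chooses $x_1,\dots,x_n\in[0,1]^d$ in turn and observes $Q(f(x_i))$. Each point is a function of the earlier points and observations, and $\cA(f)$ is a function of all points and observations.

A \emph{randomized method with $m$ samples on average} is a family $(\cA_\omega)$, indexed by a probability space, of deterministic methods with $\mathbf m(\omega)$ samples. We require that $\mathbf m$ is measurable with $\mathbb E\,\mathbf m\le m$, and that $\omega\mapsto\cA_\omega(f)$ is Borel measurable for each $f\in U$. Taking the infimum over all such families, we set
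\[
\err^{MC}_{m,Q}(U,Y):=\inf_{(\cA_\omega)}\ \sup_{f\in U}\ \mathbb E\,\|f-\cA_\omega(f)\|_Y .
\]
\end{definition}

\subsection{Quantization map}

\begin{definition}[Quantizer]
A \emph{quantizer of precision} $\e_p>0$ is any map $Q_{\e_p}\colon\R\to\R$ that vanishes on $[-\e_p,\e_p]$.
\end{definition}

\subsection{Neural network classes}

\begin{definition}[Class of neural networks]
Let $(N_0,\dots,N_L)=(d,B,\dots,B,1)$. The class $\cH=\cH^q_{(d,B,\dots,B,1),c}$ consists of the functions
\[
\phi_L\circ\tanh\circ\,\phi_{L-1}\circ\dots\circ\tanh\circ\,\phi_1
\]
on $[0,1]^d$. Here $\tanh$ acts componentwise, and $\phi_i(x)=W_ix+b_i$ maps $\R^{N_{i-1}}$ to $\R^{N_i}$ with $\|W_i\|_{\ell^q}\le c$ and $\|b_i\|_{\ell^q}\le c$.
\end{definition}

Clearly $0\in\cH$ and $\cH=-\cH$.

\section{Main result}

The hypotheses below are exactly those of \cite[Theorem~6]{GT}, written with the abbreviations of Subsection~\ref{sec:notation}. The bound proved there is the last expression in \eqref{eq:main}.

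\begin{theorem}[Main result]\label{thm:main}
Let $p,q\in[1,\infty]$, $c,\e_p>0$ and $d,B,L,j,k,s,m_{\max}\in\N$, with $B\ge2d$, $k\ge3$, $j+k=L-3$ and $a=B^{1-2/q}c>1$. Let $\cH\subset U\subset C([0,1]^d)$ and let $Q_{\e_p}$ be a quantizer. Suppose that
\begin{align}
k&\ge3+\frac{\ln\Big(\dfrac{4ca}{\e_p\,\pi_a(1+\pi_a^{-1})^2}\Big)}
{\ln\Big(\dfrac1a\cosh^2\Big(a\,\dfrac{\pi_a-1}{\pi_a+1}\Big)\Big)},\label{eq:k}\\[4pt]
j&\ge\frac1{\ln\xi}\,\ln\Big(\frac{5B^{3/q}\,t\rho}{c^2\tanh(2C)\tanh^2A}\Big),\label{eq:j}\\[4pt]
d\ge s&\ge\frac{2\ln(4m_{\max})}
{j\ln\xi+\ln\Big(\dfrac{\Theta\,c^2(c-\tanh(c/2))^2}{16B^{5/q}\,t\rho}\Big)},\label{eq:s}
\end{align}
and that the denominator in \eqref{eq:s} is positive. Then every $m\in\N$ with $m\le m_{\max}$ satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\err^{MC}_{m,Q_{\e_p}}\big(U,L^p([0,1]^d)\big)
&\ge\frac c2\sqrt{1-\frac1a}\,\Big(\frac3{20}\Big)^{s/p}(2m)^{-1/p}\\
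&\ge c\,\frac{\sqrt{a^2-1}}{4a}\Big(\frac{\Omega}{2^{1+2/s}\sqrt s}\Big)^{s/p}m^{-1/p}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
The first two layers produce a signal that is nonpositive within distance $r$ of a center $y$, and at least a small number $\delta$ beyond distance $3r$. The later layers preserve signs and are almost constant on $[\delta,\infty)$. Subtracting this constant leaves a bump whose tail is rounded to zero. We choose $r$ so that one sample detects at most a fraction $1/(2m)$ of the centers. On average, at least half of the bumps are then indistinguishable from their negatives. The complete proof is in Subsection~\ref{sec:final}.
\end{proof}

\begin{remark}[Dependence on the weights]
The factor $\Omega$ is of order $B^{1/q}/c$ for large $c$. Its removal is left open in \cite[Remark~8]{GT}, which suggests rescaling the first-layer bias with the size of the bump. The first bound in \eqref{eq:main} removes it by rescaling the slope instead.
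\end{remark}

\begin{remark}[Derivation of Theorem~\ref{thm:simple}]
Lemma~\ref{lem:slopes} gives $\xi>1$. Fix $k\ge3$ satisfying \eqref{eq:k}. Fix $j_0$ satisfying \eqref{eq:j} and making the denominator in \eqref{eq:s} at least $\ln16$, and put $L_0=j_0+k+3$. For $L\ge L_0$ and $m\le\xi^{s(L-L_0)/2}$, Theorem~\ref{thm:main} applies with $j=j_0+L-L_0$ and $m_{\max}=m$.
\end{remark}

\section{Auxiliary results and proofs}

Throughout this section the parameters are as in Theorem~\ref{thm:main}.

\subsection{Properties of iterated tanh}

The deep layers will iterate the map
\[
h(z):=a\tanh z .
\]
It is odd and increasing. On $[0,\infty)$ its derivative $h'(z)=a/\cosh^2z$ is strictly decreasing, and $h'(t)=1$. Put
\[
u:=2t\rho,\qquad v:=2t(1-\rho),\qquad \Lambda:=\frac{h(u)}u,\qquad \delta:=\frac u{a\,\xi^j}.
\]
Then $\xi=h'(u)$ and $\pi_a=e^{2v}$. The first lemma records all that we need from the formula for $\rho$.

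\begin{lemma}[Slope estimates]\label{lem:slopes}
We have $0<u<t<v\le h(u)$, $\Lambda^2\ge a$ and $\Lambda\ge\xi>1$.
\end{lemma}

\begin{proof}
Let $V:=2at/(a+1)$. Since $(a+1)^2\ge4a$ and $t^2\le\sinh^2t=a-1$, we have $V^2\le a(a-1)$. Hence $R:=\sqrt{a^2-V^2}$ lies in $[\sqrt a,a]$. By definition $u=2t/(1+R)$ and $v=Ru$, so $1<R\le a$ gives $0<u<t<v\le V$. In particular $R^2(1+u^2)=R^2+v^2\le a^2$. From $\sinh u\ge u$ we get $\tanh u\ge u/\sqrt{1+u^2}$, and therefore
\[
\Lambda\ge\frac a{\sqrt{1+u^2}}\ge R .
\]
This yields $h(u)\ge v$ and $\Lambda^2\ge a$. Finally, $\Lambda\ge h'(u)>h'(t)=1$ by concavity.
\end{proof}

\begin{lemma}[Flattening]\label{lem:H}
The function $H:=h^{L-2}/a$ is nonpositive on $(-\infty,0]$ and satisfies
\[
\sqrt{1-1/a}\le H(\delta)\le1,\qquad
|H(z)-H(\delta)|\le\e_p/c\quad\text{for all }z\ge\delta .
\]
\end{lemma}

\begin{proof}
The first assertion holds because $h$ preserves signs. We have $h(z)\ge\Lambda z$ on $[0,u]$ by concavity, and $h(z)\ge v$ for $z\ge u$. As $\Lambda>1$, induction gives
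\[
h^n(z)\ge\min\{\Lambda^nz,v\}\qquad(z\ge0).
\]
By Lemma~\ref{lem:slopes}, $\Lambda^{j+3}\delta\ge a\xi^j\Lambda\delta=h(u)\ge v$. Hence $h^{j+4}$ maps $[\delta,\infty)$ into $J:=[h(v),a]$.

Since $h(v)\ge h(u)\ge v>t$, we have $h(J)\subset J$, and $h'\le\eta:=h'(h(v))<1$ on $J$. The length of $J$ is $a(1-\tanh v)\le a(1-\tanh^2v)=a/\cosh^2v$. As $L-2=(j+4)+(k-3)$, the map $h^{L-2}$ sends $[\delta,\infty)$ into a subinterval of $J$ of length at most
\[
\frac{a\,\eta^{k-3}}{\cosh^2v}\le\frac{\e_p}c .
\]
This last inequality is \eqref{eq:k}. Indeed, $\pi_a(1+\pi_a^{-1})^2=4\cosh^2v$ and $(\pi_a-1)/(\pi_a+1)=\tanh v$, so the denominator in \eqref{eq:k} is $\ln(1/\eta)>0$. To finish, divide by $a>1$ and note that $J/a=[\tanh v,1]$, where $\tanh v\ge\tanh t=\sqrt{1-1/a}$.
\end{proof}

\subsection{Analysis of the coarse bump}

For $w\in\R^s$, define
\[
G(w):=\sum_{i=1}^s\Big(1-\frac{\tanh(C+w_i\cosh C)+\tanh(C-w_i\cosh C)}{2\tanh C}\Big).
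\]

\begin{lemma}[Quadratic bounds]\label{lem:G}
For all $w\in\R^s$,
\[
\frac{|w|^2}{1+|w|^2}\le G(w)\le|w|^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$ and put $z=w_i\cosh C$. Since $\tanh(C+z)+\tanh(C-z)=\sinh(2C)/(\cosh^2C+\sinh^2z)$, the $i$-th summand is
\[
g_i=\frac{\sinh^2z}{\cosh^2C+\sinh^2z}.
\]
From $\sinh^2z\ge z^2$ we get $g_i\ge w_i^2/(1+w_i^2)\ge w_i^2/(1+|w|^2)$.

In the series $\sinh^2z=\sum_{n\ge1}2^{2n-1}z^{2n}/(2n)!$, consecutive coefficients have ratio $4/((2n+1)(2n+2))\le1/3$. Thus $3(\sinh^2z-z^2)\le z^2\sinh^2z$. As $\cosh^2C<\cosh^21<3$, it follows that
\[
\cosh^2C\,\sinh^2z\le z^2(\cosh^2C+\sinh^2z),
\]
that is, $g_i\le w_i^2$. Summing over $i$ proves both bounds.
\end{proof}

\subsection{Completing the final lower bound}\label{sec:final}

We now compose $G$ and $H$. Put $\kappa:=2\gamma\tanh(C)/B$.

\begin{theorem}[Construction of bump networks]\label{thm:bump}
Let $r>0$ satisfy
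\begin{equation}\label{eq:r}
\delta\le2\kappa\beta,\qquad\text{where}\quad
\beta:=\min\Big\{\frac29,\ \frac{A^2r^2}{\cosh^2C}\Big\}.
\end{equation}
Then for each $y\in[0,1]^s$ there is $\Phi_y\in\cH$ such that
\[
\Phi_y(x)\ge c\sqrt{1-1/a}\quad\text{if }|x'-y|\le r,
\qquad\qquad
|\Phi_y(x)|\le\e_p\quad\text{if }|x'-y|\ge3r .
\]
\end{theorem}

\begin{proof}
Set
\[
Z(x):=\kappa\Big(G\Big(\sqrt\beta\,\frac{x'-y}r\Big)-\beta\Big),
\qquad
\Phi_y(x):=cH(\delta)-cH(Z(x)).
\]
If $|x'-y|\le r$, Lemma~\ref{lem:G} gives $G\le\beta$, so $Z(x)\le0$. If $|x'-y|\ge3r$, it gives $G\ge9\beta/(1+9\beta)\ge3\beta$, so $Z(x)\ge2\kappa\beta\ge\delta$. Both estimates on $\Phi_y$ now follow from Lemma~\ref{lem:H}.

It remains to show that $\Phi_y\in\cH$. An array has $\ell^q$ norm at most $c$ if it has at most $B$ nonzero entries, each of modulus at most $\gamma$. The same holds for a $B\times B$ matrix with entries of modulus at most $a/B=cB^{-2/q}$. Let $\lambda:=\sqrt\beta\cosh(C)/r$, so that $\lambda\le A$.
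\begin{itemize}
\item Layer $1$ has the $2s\le B$ neurons $\tanh(C\pm\lambda(x_i-y_i))$, $i\le s$, padded with zero neurons. Each has one nonzero weight. All weights and biases have modulus at most $C+A=\gamma$.
\item In layer $2$, each of the $B$ neurons gives these $2s$ neurons the weight $-\gamma/B$ and has bias $\kappa(s-\beta)$. Its pre-activation is then $Z(x)$. Here $\gamma/B\le a/B$ and $0\le\kappa(s-\beta)\le2s\gamma/B\le\gamma$.
\item In layers $3,\dots,L-1$, all weights are $a/B$ and all biases vanish. Each layer applies $h$ to the common pre-activation, so every neuron of layer $L-1$ outputs $\tanh(h^{L-3}(Z(x)))=H(Z(x))$.
\item Layer $L$ has a single nonzero weight $-c$ and the bias $cH(\delta)\in[0,c]$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Choice of the radius.}
By continuity there is $M>0$ such that
\[
K:=\{w\in[-1,1]^s:|w|\le M\}\qquad\text{has}\qquad\vol K=\frac1{2m}.
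\]
Put $r:=3M/10$. Since $K\subset[-M,M]^s$, we have $(4m_{\max})^{-2/s}\le4M^2$. The definitions of $a$, $\gamma$ and $\delta$ give $B^{3/q}t\rho/c^2=B\xi^j\delta/(2\gamma)$. Substituting this into \eqref{eq:j} and \eqref{eq:s} and exponentiating yields the first inequality in each of the lines
\begin{align*}
\delta&\le\frac{2\gamma}{5B}\tanh(2C)\tanh^2A\le\frac{4\gamma\tanh C}{5B}=\frac25\,\kappa,\\
\delta&\le\frac{\gamma\Theta A^2}{8B}(4m_{\max})^{-2/s}\le\frac{\gamma\Theta A^2M^2}{2B}=\frac\kappa2\cdot\frac{A^2r^2}{\cosh^2C}.
\end{align*}
As $2/5<4/9$, condition \eqref{eq:r} holds, and Theorem~\ref{thm:bump} provides the bumps $\Phi_y$.

\medskip\noindent
\textbf{Every bump has large norm.}
Given $y\in[0,1]^s$, let $O$ be the orthant in which $w_i\ge0$ if $y_i\le1/2$, and $w_i\le0$ otherwise. The set $y+\frac3{10}(K\cap O)$ lies in $[0,1]^s$ and within distance $r$ of $y$. By the symmetry of $K$, its volume is $(3/20)^s/(2m)$. Hence, for all $p\in[1,\infty]$,
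\[
\|\Phi_y\|_{L^p([0,1]^d)}\ge E:=c\sqrt{1-\frac1a}\,\Big(\frac3{20}\Big)^{s/p}(2m)^{-1/p}.
\]

\medskip\noindent
\textbf{Every sample detects few bumps.}
Divide $[0,1]^s$ into congruent cubes of diameter at most $M/10$, and let $\Gamma$ be the finite set of their centers. Fix $x\in[0,1]^d$. If $y\in\Gamma$ and $|\Phi_y(x)|>\e_p$, then $|x'-y|<9M/10$. Each point $w$ of the cube around $y$ then satisfies $|w-x'|\le M$ and $w-x'\in[-1,1]^s$, so this cube lies in $x'+K$. Comparing volumes shows that there are at most $|\Gamma|/(2m)$ such centers $y$.

\medskip\noindent
\textbf{Averaging.}
Let $(\cA_\omega)$ be a randomized method with $m$ samples on average. Fix $\omega$ and consider the $\mathbf m(\omega)$ points that $\cA_\omega$ queries on the zero function. For at least a fraction $1-\mathbf m(\omega)/(2m)$ of the centers $y\in\Gamma$, we have $|\Phi_y|\le\e_p$ at all of these points. For such $y$, induction on the queries shows that the runs on $\Phi_y$, $-\Phi_y$ and $0$ coincide. In particular $\cA_\omega(\Phi_y)=\cA_\omega(-\Phi_y)$, and the errors on these two inputs add up to at least $2\|\Phi_y\|_{L^p}\ge2E$. Thus
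\[
\frac1{2|\Gamma|}\sum_{y\in\Gamma}\sum_{\nu=\pm1}\|\nu\Phi_y-\cA_\omega(\nu\Phi_y)\|_{L^p}
\ge\Big(1-\frac{\mathbf m(\omega)}{2m}\Big)E .
\]
Taking expectations, we find that one of the functions $\nu\Phi_y\in U$ has expected error at least $E/2$. This is the first inequality in \eqref{eq:main}.

For the second, note that $\frac12\sqrt{1-1/a}\ge\frac14\sqrt{1-1/a^2}$. Moreover $(2/\sqrt s)^s\le2$ for all $s\in\N$: the values for $s=1,2,3$ are $2$, $2$ and $8/\sqrt{27}$, and the later ones are at most $1$. With $\Omega\le3/5$ we obtain
\[
\Big(\frac{\Omega}{2^{1+2/s}\sqrt s}\Big)^s
\le\frac14\Big(\frac2{\sqrt s}\Big)^s\Big(\frac3{20}\Big)^s
\le\frac12\Big(\frac3{20}\Big)^s .
\]
Raising this to the power $1/p$ completes the proof.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Bakh}
N.~S. Bakhvalov, On the approximate calculation of multiple integrals, \emph{J. Complexity} 31 (2015), 502--516. Russian original 1959.

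\bibitem{BGV}
J.~Berner, P.~Grohs and F.~Voigtlaender, Learning ReLU networks to high uniform accuracy is intractable, \emph{International Conference on Learning Representations}, 2023. arXiv:2205.13531.

\bibitem{DLM}
T.~De~Ryck, S.~Lanthaler and S.~Mishra, On the approximation of functions by tanh neural networks, \emph{Neural Networks} 143 (2021), 732--750.

\bibitem{GLT}
P.~Grohs, S.~Lanthaler and M.~Trautner, Theory-to-practice gap for neural networks and neural operators, 2025. arXiv:2503.18219.

\bibitem{GT2}
P.~Grohs and M.~Tr\"odler, Full rank and stable sampling of tanh networks, 2026. arXiv:2611.25867.

\bibitem{GT}
P.~Grohs and M.~Tr\"odler, Limitations of learning tanh neural networks with finite precision, 2026. arXiv:2606.11104.

\bibitem{GV}
P.~Grohs and F.~Voigtlaender, Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces, \emph{Found. Comput. Math.} 24 (2024). arXiv:2104.02746.

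\bibitem{LF}
A.~Lapedes and R.~Farber, How neural nets work, \emph{Neural Information Processing Systems}, 1987, 442--456.

\bibitem{OK}
I.~Ohn and Y.~Kim, Smooth function approximation by deep neural networks with general activation functions, \emph{Entropy} 21 (2019), 627. arXiv:1906.06903.

\bibitem{Pinkus}
A.~Pinkus, Approximation theory of the MLP model in neural networks, \emph{Acta Numerica} 8 (1999), 143--195.

\end{thebibliography}

\end{document}
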